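# How many directions does locally modelled functional regression need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally modelled regression replaces the functional slope of a local linear fit by a slope along one direction. We quantify what is lost. We consider deterministic procedures which are given $J$ local eigenfunctions and may examine $k$ further directions, chosen one after the other. They are judged by their worst error over affine regression operators and over orientations of the sample. Suppose that the curves are Gaussian with regularly spaced eigenvalues of order $j^{-a}$, that the weights are Gaussian with a bandwidth resolving $N\to\infty$ eigenvalues ($N$ at most a small multiple of $\log n$), and that $k+J=n^{o(1)}$. At almost every target curve, the smallest squared error then has exact order $\{(k+1)^{2/a}(k+J+N)\}^{1-a}$. This order is attained by an explicit average of $k+1$ locally modelled fits, for which we also give a nonparametric rate. For $a=2$ and $J=0$ we find the exact constant. The squared error of the average is that of the kernel estimator divided by $k+1$ until $k=\pi N/2$, where a transition to faster decay occurs.

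**Keywords:** functional data; locally modelled regression; lower bounds; partial least squares; Christoffel functions

**AMS Subject Classification:** 62G08; 62R10; 65F10

Barrientos-Marin, Ferraty, and Vieu (2010) proposed to regress a scalar response on a curve by a local fit with a single regressor, typically the projection of the curve on a direction $\theta$. Their estimator is a cheap compromise between the kernel estimator (Ferraty and Vieu 2006) and the functional local linear one (Baíllo and Grané 2009; Berlinet, Elamine, and Mas 2011). They proved a bias bound of the same order as for the kernel estimator. They also observed on spectrometric data that the mean of their estimator and the kernel estimator predicts almost as well as the local linear fit, and they asked for a better choice of $\theta$.

Later work has reduced the bias by local linear or polynomial fits on a growing number of basis functions (Ferraty and Nagy 2022; Jirak, Kneip, Meister, and Pahl 2025). Directions can also be built successively from the data, as in functional or local partial least squares (Vijayakumar, D'Souza, and Schaal 2005; Delaigle and Hall 2012). These works do not say how many directions a local fit must examine. We answer this question for Gaussian curves and Gaussian weights, within the class of procedures defined in Section 2.2.

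Several of our tools come from numerical analysis. The reduction to polynomials adapts the rotation argument of Nemirovsky (1992). Our average is the minimal residual smoothing of conjugate gradients (Hestenes and Stiefel 1952; Zhou and Walker 1994). The closest rates are those of Velikanov and Yarotsky (2024), who treat continuous power-law spectra by Jacobi polynomials, obtain a faster power of $k$ for discrete spectra, and show that it is attained by a specially constructed operator. Beckermann and Kuijlaars (2001), following Rakhmanov (1996), describe the effect of discreteness through constrained equilibrium measures. They work at the level of $k$th roots, which cannot distinguish errors of polynomial size.

Here the lower bound holds for every regular spectrum and almost every target curve, jointly in $k$, $J$ and the bandwidth. For Brownian-type spectra we obtain an asymptotic equivalent across the whole passage from continuous to discrete behaviour. To our knowledge these results are new, also as statements on conjugate gradients.

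Section 1 sets out the problem. Section 2 defines the estimator and its competitors, and Section 3 illustrates the results on Brownian curves. The theorems are stated in Section 4 and proved in the appendices.

## 1. Position of the problem

Let $(\mathcal X_i,Y_i)_{i\le n}$ be independent copies of $(\mathcal X,Y)$, where
$$Y=m(\mathcal X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathcal X)=0,$$
and $\mathcal X$ takes values in an infinite-dimensional separable real Hilbert space $\mathcal H$. To estimate $m(\chi)$, put $Z_i=\mathcal X_i-\chi$ and take weights $\rho_i\propto K(\|Z_i\|/h)$, nonnegative and summing to one. The local moments are
$$\bar Y=\sum_i\rho_iY_i,\quad \hat\mu=\sum_i\rho_iZ_i,\quad \hat c=\sum_i\rho_iY_i(Z_i-\hat\mu),\quad \hat\Sigma=\sum_i\rho_i(Z_i-\hat\mu)\otimes(Z_i-\hat\mu).$$
The kernel estimator is $\bar Y$. The locally modelled estimator with locating function $\beta(x,\chi)=\langle\theta,x-\chi\rangle$ is
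$$m_{\rm LMRE}(\chi)=\bar Y-\frac{\langle\theta,\hat\mu\rangle\langle\theta,\hat c\rangle}{\langle\theta,\hat\Sigma\theta\rangle}.\tag{1}$$

For noise-free data and affine $m$ with slope $g$, one has $\hat c=\hat\Sigma g$. Hence, for any $\vartheta\in\mathcal H$,
$$\bar Y-\langle\vartheta,\hat c\rangle-m(\chi)=\langle g,\hat\mu-\hat\Sigma\vartheta\rangle.\tag{2}$$
Local linear regression makes this term small by inverting $\hat\Sigma$ on a large subspace. By contrast, examining one direction, that is, computing $\hat\Sigma\theta$, takes one sweep through the curves. We ask how small the error can be made with $k$ sweeps.

## 2. Locally modelled regression with several directions

### 2.1. *Building of the averaged estimator*

Let $\hat e_1,\dots,\hat e_J$ be the leading eigenfunctions of $\hat\Sigma$, with $J=0$ allowed. Let $\hat\mu^\perp$ be the component of $\hat\mu$ orthogonal to them, and set
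$$V_j=\operatorname{span}(\hat e_1,\dots,\hat e_J,\ \hat\mu,\hat\Sigma\hat\mu,\dots,\hat\Sigma^{j-1}\hat\mu),\qquad j\ge0.$$
We suppose that the first $J$ eigenvalues are positive and that the spectral measure of $\hat\Sigma$ at $\hat\mu^\perp$ has more than $k$ positive atoms. Under the hypotheses of Section 4, this holds with probability tending to one.

Let $\vartheta_j\in V_j$ be such that $r_j=\hat\mu-\hat\Sigma\vartheta_j$ is orthogonal to $V_j$. Then $\hat m_j=\bar Y-\langle\vartheta_j,\hat c\rangle$ is the local least squares fit with slope in $V_j$. It is also the estimator (1) with direction $\vartheta_j$, when $\vartheta_j\neq0$. For $J=0$, $\hat m_0$ is the kernel estimator. We define
$$\bar m_{k,J}=\sum_{j=0}^k\alpha_j\hat m_j,\qquad \alpha_j=\frac{\|r_j\|^{-2}}{\sum_{l=0}^k\|r_l\|^{-2}},\qquad \bar r=\sum_{j=0}^k\alpha_jr_j.$$

### 2.2. *The competing procedures*

A *$(k,J)$-procedure* is a deterministic rule of the following kind. It receives $\chi,\bar Y,\hat\mu,\hat c$ and the first $J$ eigenvalues and eigenfunctions of $\hat\Sigma$. For $j=1,\dots,k$, it chooses any $\theta_j\in\mathcal H$ as a function of what it has seen, and receives $\hat\Sigma\theta_j$. It then returns any function of this information.

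The procedure is *design-based* if it chooses its directions without using $\bar Y$ or $\hat c$, and uses $\hat c$ only through its inner products with $\hat e_1,\dots,\hat e_J,\theta_1,\dots,\theta_k$. The estimator $\bar m_{k,J}$ is design-based. The larger class contains local partial least squares with $k$ components, and $k$ boosting steps with fits of the form (1).

For a linear isometry $U:\mathcal H\to\mathcal H$, the curves $\chi+UZ_i$ form a reoriented copy of the sample, with the same weights. The *first-order error* of a procedure $T$ is
$$\operatorname{err}(T)=\sup_{U,m}|T-m(\chi)|.$$
Here $m$ ranges over affine operators whose slope has norm at most one, and $T$ is computed from the reoriented curves with noise-free responses.

### 2.3. *Interpretation and comments*

The supremum over $U$ expresses that the mean and the eigenfunctions of the design are not known beforehand. It has no effect on basis-free methods such as $\bar m_{k,J}$ or partial least squares. The criterion is conditional on the curves. Since every usual smoothness class contains affine operators near $\chi$, further smoothness does not remove this error.

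The class is meant to capture methods assembled from fits (1) with common weights. Our lower bounds do not concern nonlinear locating functions, randomised directions, or methods which change the weights between sweeps.

## 3. The method in action: Brownian curves

Let the sample curves and the target $\chi$ be Brownian paths in $L^2[0,1]$, and let $J=0$. For Gaussian weights, and $h$ and $k$ as in Section 4, Theorem 4.3 gives the following equivalents.

| Estimator | Squared first-order error |
|---|---|
| Kernel estimator $\hat m_0$ | $h/4$ |
| Least squares fit $\hat m_j$, any fixed $j$ | $h/4$ |
| $(\hat m_0+\hat m_1)/2$ | $h/8$ |
| $\bar m_{k,0}$, for $2kh\le1$ | $h/\{4(k+1)\}$ |
| $\bar m_{k,0}$, for $2kh\ge1$ | $h^2/(1+4k^2h^2)$ |

For fixed $j$, the fit $\hat m_j$ does not improve on the kernel estimator. The gain comes from averaging, because the vectors $r_j$ are orthogonal.

The third line has the form of the 'AVERAGE' method of Barrientos-Marin et al. (2010), with direction $\theta=\hat\mu$. It is asymptotically optimal among design-based $(1,0)$-procedures. Their experiment uses other curves, weights and directions, so this supports their recipe without accounting for their numerical results.

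## 4. Asymptotic properties

All our results are expressed through
$$E_{k,J}=\min\{\|p(\hat\Sigma)\hat\mu^\perp\|:\ p\text{ a real polynomial},\ \deg p\le k,\ p(0)=1\}.$$
The first-order error of the kernel estimator is $E_{0,0}=\|\hat\mu\|$. The first theorem holds for any design and any kernel.

**THEOREM 4.1** *Every $(k,J)$-procedure satisfies $\operatorname{err}(T)\ge E_{2k+1,J}$. Every design-based one satisfies $\operatorname{err}(T)\ge E_{k,J}$. Moreover $\operatorname{err}(\bar m_{k,J})=\|\bar r\|=E_{k,J}$.*

To evaluate these quantities we use the following hypotheses.

**(H1)** $\mathcal X$ is Gaussian, with covariance eigenfunctions $e_j$ and eigenvalues $\lambda_j=c_0d_j^{-a}$, $j\geq1$. Here $a>1$, $c_0>0$, $\sup_j|d_j-j|<\infty$ and $\inf_j(d_j-d_{j-1})>0$, with $d_0=0$.

**(H2)** $K(u)=e^{-u^2/2}$, and $N=(c_0/h^2)^{1/a}$ satisfies $N\to\infty$ and $N\le(4\pi)^{-1}\sin(\pi/a)\log n$.

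**(H3)** The integers $k=k_n\ge0$ and $J=J_n\ge0$ satisfy $\log(1+k+J)=o(\log n)$.

**(H4)** $m$ is Fréchet differentiable with a Lipschitz gradient, and $\mathbb E(\varepsilon^2\mid\mathcal X)$ is bounded.

Hypothesis (H1) covers Brownian motion and the Brownian bridge ($a=2$, $c_0=\pi^{-2}$), and integrated Brownian motion ($a=4$). The number $N$ counts, up to a bounded error, the eigenvalues exceeding $h^2$. The weighted curves lie at a root mean square distance of order $N^{(1-a)/2}$ from $\chi$. 'Almost every $\chi$' refers to the law of $\mathcal X$. Positive constants $c,C$ may depend on this law and on $\chi$, but not on $n$. Put
$$M=(k+1)^{2/a}(k+J+N).$$

**THEOREM 4.2** *Under (H1)–(H3), for almost every $\chi$ and with probability tending to one,*
$$cM^{1-a}\le\inf_T\operatorname{err}(T)^2\le\operatorname{err}(\bar m_{k,J})^2\le CM^{1-a},$$
*where the infimum is over all $(k,J)$-procedures.*

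**THEOREM 4.3** *Under (H1)–(H3), the following limits hold in probability for almost every $\chi$.*

(i) *One has $E_{0,0}^2/(h^2N)\to\pi/\{a^2\sin(\pi/a)\}$. If $k$ is fixed and $J=o(N)$, then*
$$\frac{\|r_k\|^2}{E_{0,0}^2}\to\frac1{\omega_k},\qquad \frac{E_{k,J}^2}{E_{0,0}^2}\to\frac1{\omega_0+\dots+\omega_k},\qquad\text{where }\ \omega_j=(2j+1)\prod_{i=1}^j\frac{ai-1}{ai+1}.$$

(ii) *Let $a=2$, $J=0$ and $k_*=\pi N/2$. For every sequence $k$ allowed by (H3),*
$$\{1+\kappa(k)\}\frac{E_{k,0}^2}{E_{0,0}^2}\to1,\qquad\text{where }\ \kappa(k)=\begin{cases}k,&k\le k_*,\\ (k^2+k_*^2)/(2k_*),&k\ge k_*.\end{cases}$$

**THEOREM 4.4** *Under (H1)–(H4), for almost every $\chi$,*
$$\bar m_{k,J}-m(\chi)=\langle\nabla m(\chi),\bar r\rangle+O_P(N^{1-a})=O_P\big(M^{(1-a)/2}+N^{1-a}\big).$$

Take $N\asymp\log n$. With bounded $k$ and $J=O(\log n)$, the first-order error of every procedure is at least of the order of the radius of the neighbourhood. In this setting, a bias bound of Lipschitz order, like that of Barrientos-Marin et al. (2010), cannot be improved by any choice of directions.

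The aim of a local linear fit is an error of the order of the squared radius, $N^{1-a}$. The first-order error can be brought to this level if and only if $M\gtrsim N^2$. With bounded $k$, this takes $J\gtrsim(\log n)^2$ eigenfunctions. With $J=0$, the necessary and sufficient number of directions is of order
$$(\log n)^{a/2}\ \text{ if }1<a\le2,\qquad (\log n)^{2a/(a+2)}\ \text{ if }a\ge2.$$

We now outline the proofs. Write $\chi=\mathbb E\mathcal X+\sum_j\lambda_j^{1/2}\xi_je_j$. Let $\nu$ be the spectral measure of $\hat\Sigma/h^2$ at $\hat\mu/h$, and $\nu_J$ that at $\hat\mu^\perp/h$. Then
$$E_{k,J}^2=h^2\Lambda_{k,J},\qquad \Lambda_{k,J}=\min\Big\{\int p^2\,d\nu_J:\ \deg p\le k,\ p(0)=1\Big\}.$$

**LEMMA 4.5** *Assume (H1) and (H2). There is $\epsilon>0$ such that, with $D=\lfloor n^\epsilon\rfloor$, the following holds for almost every $\chi$ on events of probability tending to one. The $D$ largest eigenvalues of $\hat\Sigma/h^2$ are simple and have the form*
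$$t_j=\{1+(u_j/N)^a\}^{-1},\qquad |u_j-j|\le C,\qquad u_j-u_{j-1}\ge c\quad(u_0=0).$$
*Moreover $w_j:=\nu(\{t_j\})=(1+o(1))\,t_j(1-t_j)\xi_j^2$ uniformly in $j\le D$, and $\nu([0,t_D))\le CN^aD^{1-a}$.*

The next two lemmas assume (H1)–(H3) and are deterministic statements on these events.

**LEMMA 4.6** *One has $\Lambda_{k,J}\asymp N^aM^{1-a}$.*

**LEMMA 4.7** *If $a=2$ and $k\to\infty$, then $\Lambda_{k,0}\sim\pi N/\{4\kappa(k)\}$.*

Since $h^2N^a=c_0$, Theorem 4.2 follows from Theorem 4.1 and from Lemma 4.6 applied to $k$ and $2k+1$. The other proofs are in Appendix 3.

## 5. Perspectives and conclusion

For the Gaussian setting above, the compromise between local constant and local linear regression is described by the single number $M$. Up to constants, $k$ well-chosen directions do the work of $k^{2/a}(k+N)$ eigenfunctions. Letting the responses guide the directions, as partial least squares does, saves at most about half of them in the worst case.

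Three questions are left open: the exact constant for procedures which are not design-based, the exact transition for $a\ne2$, and the size of $E_{k,J}$ for compactly supported kernels.

## References

Baíllo, A., and Grané, A. (2009), 'Local Linear Regression for Functional Predictor and Scalar Response', *Journal of Multivariate Analysis*, 100, 102–111.

Barrientos-Marin, J., Ferraty, F., and Vieu, P. (2010), 'Locally Modelled Regression and Functional Data', *Journal of Nonparametric Statistics*, 22, 617–632.

Beckermann, B., and Kuijlaars, A.B.J. (2001), 'Superlinear Convergence of Conjugate Gradients', *SIAM Journal on Numerical Analysis*, 39, 300–329.

Berlinet, A., Elamine, A., and Mas, A. (2011), 'Local Linear Regression for Functional Data', *Annals of the Institute of Statistical Mathematics*, 63, 1047–1075.

Delaigle, A., and Hall, P. (2012), 'Methodology and Theory for Partial Least Squares Applied to Functional Data', *The Annals of Statistics*, 40, 322–352.

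Ferraty, F., and Nagy, S. (2022), 'Scalar-on-Function Local Linear Regression and Beyond', *Biometrika*, 109, 439–455.

Ferraty, F., and Vieu, P. (2006), *Nonparametric Functional Data Analysis*, New York: Springer.

Hanke, M. (1995), *Conjugate Gradient Type Methods for Ill-Posed Problems*, Harlow: Longman.

Hestenes, M.R., and Stiefel, E. (1952), 'Methods of Conjugate Gradients for Solving Linear Systems', *Journal of Research of the National Bureau of Standards*, 49, 409–436.

Jirak, M., Kneip, A., Meister, A., and Pahl, M. (2025), 'Nonparametric Local Polynomial Regression for Functional Covariates', arXiv:2504.05819.

Lubinsky, D.S. (2008), 'Universality Limits in the Bulk for Arbitrary Measures on Compact Sets', *Journal d'Analyse Mathématique*, 106, 373–394.

Nemirovsky, A.S. (1992), 'Information-Based Complexity of Linear Operator Equations', *Journal of Complexity*, 8, 153–175.

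Rakhmanov, E.A. (1996), 'Equilibrium Measure and the Distribution of Zeros of the Extremal Polynomials of a Discrete Variable', *Sbornik: Mathematics*, 187, 1213–1228.

Szegő, G. (1975), *Orthogonal Polynomials* (4th ed.), Providence: American Mathematical Society.

Velikanov, M., and Yarotsky, D. (2024), 'Tight Convergence Rate Bounds for Optimization Under Power Law Spectral Conditions', *Journal of Machine Learning Research*, 25.

Vijayakumar, S., D'Souza, A., and Schaal, S. (2005), 'Incremental Online Learning in High Dimensions', *Neural Computation*, 17, 2602–2634.

Zhou, L., and Walker, H.F. (1994), 'Residual Smoothing Techniques for Iterative Methods', *SIAM Journal on Scientific Computing*, 15, 297–312.

## Appendix 1. Remark on the target curve

We use only two properties of $\chi$:
$$\frac1i\sum_{j\le i}\xi_j^2\to1,\tag{A1}$$
$$\sum_{i<j\le i+\ell}\xi_j^2\ge c\,\ell\Big(\frac{\ell}{i+\ell}\Big)^4\quad\text{for all }i\ge0,\ \ell\ge1.\tag{A2}$$
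Both hold for almost every $\chi$. The first is the strong law of large numbers. For the second, a chi-square variable with $\ell$ degrees of freedom is below $x\ell$ with probability at most $(ex)^{\ell/2}$. So, for a given $c$, (A2) fails with probability at most
$$\sum_{\ell\ge1}(ec)^{\ell/2}\sum_{i\ge0}\Big(\frac\ell{i+\ell}\Big)^2\le\sum_{\ell\ge1}(1+\ell)(ec)^{\ell/2},$$
which tends to zero with $c$.

Let $\phi$ be continuous on $(0,\infty)$ with $|\phi(v)|\le C\min(1,v^{-a})$. Then (A1) and summation by parts give
$$N^{-1}\sum_j\xi_j^2\phi(d_j/N)\to\int_0^\infty\phi(v)\,dv.\tag{A3}$$
The same holds with $u_j$ in place of $d_j$ and the sum restricted to $j\le D$.

## Appendix 2. Preliminary technical lemmas

Put $Z=\mathcal X-\chi$ and $K_1=K(\|Z\|/h)$. Let $Q$ be the law of $(Z,\varepsilon)$ reweighted by $K_1/\mathbb EK_1$. Completing the square in each coordinate shows that, under $Q$, $Z$ is Gaussian with mean $\mu$ and covariance $\Sigma$ given by
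$$\Sigma e_j=h^2t_j^\circ e_j,\qquad \mu_j:=\langle\mu,e_j\rangle=-(1-t_j^\circ)\lambda_j^{1/2}\xi_j,\qquad t_j^\circ=\frac{\lambda_j}{\lambda_j+h^2}=\frac1{1+(d_j/N)^a}.$$
In particular, $\mu_j^2=h^2t_j^\circ(1-t_j^\circ)\xi_j^2$ and $\mathbb E_Q\|Z\|^2\asymp h^2N\asymp N^{1-a}$.

**LEMMA A.1** *Assume (H1), (H2) and (A1). Let $\phi$ take values in a separable Hilbert space, with $\|\phi(z,e)\|\le C(1+\|z\|)^3$. Then*
$$\sum_i\rho_i\phi(Z_i,\varepsilon_i)-\mathbb E_Q\phi=O_P(n^{-1/4}).$$
*If $\mathbb E(\varepsilon^2\mid\mathcal X)$ is bounded, a further factor $1+|e|$ is allowed in the bound on $\phi$.*

*Proof* A Gaussian integral and (A3) give
$$-2\log\mathbb EK_1=\sum_j\{\log(1+\lambda_j/h^2)+t_j^\circ\xi_j^2\}\sim\Big(1+\frac1a\Big)\frac{\pi N}{\sin(\pi/a)}.$$
By (H2), $(\mathbb EK_1)^{-2}\le n^{1/2}$ for large $n$. Since $K_1\le1$, the sample mean of $K_1\phi/\mathbb EK_1$ has mean $\mathbb E_Q\phi=O(1)$ and variance $O(n^{-1/2})$. Apply this also to $\phi=1$ and take the ratio. ∎

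**LEMMA A.2** *Let $\Phi$ be continuous, nondecreasing and eventually constant on $[0,\infty)$, with $0\le\Phi(y)\le y$. Let $\zeta_i\ge c$ be finitely many numbers whose counting function $\mathcal N$ satisfies $|\mathcal N-\Phi|\le C$. Then, for nonreal $\zeta$,*
$$\Big|\sum_i\log\Big|1-\frac{\zeta^2}{\zeta_i^2}\Big|-\int\log\Big|1-\frac{\zeta^2}{y^2}\Big|\,d\Phi(y)\Big|\le C'\log\big(2+|\zeta|+|\operatorname{Im}\zeta|^{-1}\big),$$
*where $C'$ depends only on $c$ and $C$.*

*Proof* The difference $|\mathcal N-\Phi|(y)$ is at most a constant times $\min(y,1)$. After an integration by parts, the left side is at most a constant times
$$\int_0^\infty\frac{\min(y,1)\,|\zeta|^2}{y\,|y^2-\zeta^2|}\,dy.$$
The range $y\le|\zeta|/2$ contributes $O(\log(2+|\zeta|))$, and the range $y\ge2|\zeta|$ contributes $O(1)$. The remaining range contributes $O(\log(2+|\zeta|/|\operatorname{Im}\zeta|))$. ∎

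We shall also use the polynomial $G_r$ of degree $r\ge1$ defined by
$$G_r(\sin^2\varphi)=\frac{\sin(2r+1)\varphi}{(2r+1)\sin\varphi}.$$
It satisfies $G_r(0)=1$ and $|G_r(s)|\le\min\{1,(r\sqrt s)^{-1}\}$ on $[0,1]$.

## Appendix 3. Proofs of main results

### Proof of Theorem 4.1

(a) *The average.* The space $V_0$ is invariant under $\hat\Sigma$. Hence $r_j=p_j(\hat\Sigma/h^2)\hat\mu^\perp$, where $p_j$ is the $j$th orthogonal polynomial of $\nu_J$, normalised by $p_j(0)=1$. Any $p$ of degree at most $k$ with $p(0)=1$ equals $\sum_j\gamma_jp_j$ with $\sum_j\gamma_j=1$. The corresponding squared norm is $\sum_j\gamma_j^2\|r_j\|^2$, which is smallest at $\gamma_j=\alpha_j$. Therefore
$$\|\bar r\|^{-2}=E_{k,J}^{-2}=\sum_{j=0}^k\|r_j\|^{-2}.\tag{A4}$$
By (2), $\operatorname{err}(\bar m_{k,J})=\|\bar r\|$.

(b) *Two regression operators.* Let $d=k$ for a design-based procedure and $d=2k+1$ otherwise. We may assume $E_{d,J}>0$. Let $g$ be the vector attaining $E_{d,J}$, divided by its norm. Minimality gives
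$$g\perp V_0,\qquad g\perp\hat\Sigma^i\hat\mu\quad(1\le i\le d),\qquad\langle g,\hat\mu\rangle=E_{d,J}.$$
Denote by $(U,\pm)$ the sample reoriented by $U$, with $m(x)=\pm\langle Ug,x-\chi-U\hat\mu\rangle$. Its four local moments are $0$, $U\hat\mu$, $\pm U\hat\Sigma g$ and $U\hat\Sigma U^*$. Its target value is $m(\chi)=\mp E_{d,J}$.

(c) *Choice of $U$.* Put $W_j=\{0\}$ in the design-based case, and $W_j=\operatorname{span}(\hat\Sigma g,\dots,\hat\Sigma^jg)$ otherwise. Let $S_j=V_j+W_j$, so that $\hat\Sigma S_j\subset S_{j+1}$.

Define an isometry $U$ on $S_1$ arbitrarily. This determines the first direction chosen on $(U,+)$. Suppose that $U$ is defined on $S_j$ and that $\theta_j$ is determined. Write $\theta_j=Us_j+o_j$ with $s_j\in S_j$ and $o_j\perp US_j$. Extend $U$ to $S_{j+1}$ with range orthogonal to $o_1,\dots,o_j$, and give the answer $U\hat\Sigma s_j$. After $k$ steps, extend $U$ to $\mathcal H$ with range orthogonal to all the $o_j$. These extensions exist because $\dim\mathcal H=\infty$. Since $U^*\theta_j=s_j$, all the answers given are correct.

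(d) *Conclusion.* In the design-based case, $U\hat\Sigma g$ is orthogonal to $U\hat e_1,\dots,U\hat e_J$ and to all the $\theta_j$. So the procedure returns the same value on $(U,+)$ and $(U,-)$.

In the other case, $V_{k+1}\perp W_{k+1}$ by (b). Let $R$ be the reflection equal to $-1$ on $W_{k+1}$ and to $1$ on its orthogonal complement. It fixes $V_{k+1}$, and $-R\hat\Sigma g=\hat\Sigma g$, and $R\hat\Sigma R=\hat\Sigma$ on $S_k$. So $(U,+)$ and $(UR,-)$ give the same initial information and the same answers.

In both cases the two target values differ by $2E_{d,J}$, so one of the two errors is at least $E_{d,J}$. ∎

### Proof of Lemma 4.5

By Lemma A.1, applied to $z$ and to $z\otimes z$ in the Hilbert–Schmidt norm, $\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|\le n^{-1/5}$ with probability tending to one. Also $h=n^{-o(1)}$. By (H1) and (A2) with $\ell=1$, the numbers
$$t_j^\circ,\qquad1-t_j^\circ,\qquad t_j^\circ-t_{j+1}^\circ,\qquad|\mu_j|\qquad(j\le D)$$
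all exceed $D^{-C_a}$ for large $n$, where $C_a$ depends only on $a$.

Take $\epsilon$ small. Weyl's inequality and the Davis–Kahan bound (an eigenvector moves by at most a constant times the perturbation divided by the spectral gap) give
$$|t_j-t_j^\circ|+\|\hat e_j-e_j\|\le n^{-1/7}\qquad(j\le D)$$
for suitable signs, and these eigenvalues are simple. Consequently $t_j$, $1-t_j$ and $\langle\hat\mu,\hat e_j\rangle$ equal their population values up to factors $1+O(n^{-1/8})$. This gives the formula for $w_j$, and $u_j-d_j=O(Dn^{-1/8})=o(1)$. Finally,
$$h^2\nu([0,t_D))=\|\hat\mu\|^2-\sum_{j\le D}\langle\hat\mu,\hat e_j\rangle^2=\sum_{j>D}\mu_j^2+O(n^{-1/8})\le CD^{1-a}.\qquad∎$$

From now on we work on the events of Lemma 4.5. By (H2) and (H3), $D$ eventually exceeds every fixed power of $k+J+N$. Thus all atoms selected below have index at most $D$. Since $w_j\le C\xi_j^2\min\{1,(N/j)^a\}$, (A1) gives
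$$\nu([0,t_i])\le CN^a(i+N)^{1-a},\qquad1\le i\le D.\tag{A5}$$

### Proof of Lemma 4.6

Put $S=k+J+N$ and $\Delta=N^aM^{1-a}$.

(a) *Upper bound.* For $k\le1$, take $p=1$ and use (A5). Otherwise let $r=\lfloor k/2\rfloor$ and $\tau=t_{J+r+1}\asymp(N/S)^a$, and take
$$p(t)=G_r(t/\tau)\prod_{j=J+1}^{J+r}(1-t/t_j).$$
This polynomial vanishes at the atoms of $\nu_J$ above $\tau$. On $[0,\tau]$ it satisfies $p(t)^2\le\min\{1,\tau/(r^2t)\}$, and $\tau/r^2\asymp(N/M)^a$. Splitting at the index $M$ and using (A1) and (A5),
$$\int p^2d\nu_J\le C(N/M)^a\sum_{j\le M}\xi_j^2+CN^aM^{1-a}\le C\Delta.$$

(b) *Mass of short intervals.* Since $\Lambda_{k,J}$ is nonincreasing in $k$, it suffices to prove the lower bound for $k$ above a large constant. Now let $\tau=\{N/(BS)\}^a$, where $B\ge2$ is a constant, and write $t=\tau\sin^2\varphi$. On $0<\varphi\le\pi/4$, the index variable $u=N\{(1-t)/t\}^{1/a}$ satisfies
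$$u\ge BS,\qquad u\asymp BS\varphi^{-2/a},\qquad -du/d\varphi\asymp BS\varphi^{-1-2/a},$$
with constants depending only on $a$.

Call an interval $I=[\varphi,\varphi+1/(100k)]$ *admissible* if it lies in $[1/(100k),\pi/4]$. Recall that $S\ge k$ and $u_j=j+O(1)$, and fix $B$ large. Then the atoms with angle in $I$ form a block of consecutive indices larger than $J$. These indices are of order $S\varphi^{-2/a}$, and their number is of order $S\varphi^{-2/a}/(k\varphi)$. By (A2), their total mass is at least
$$c\,\tau\varphi^2\,S\varphi^{-2/a}(k\varphi)^{-5}\ \ge\ c\Delta(k\varphi)^{-3-2/a}\ \ge\ c\Delta(1+k\varphi)^{-5}.\tag{A6}$$

(c) *A crude bound.* Let $p$ attain $\Lambda_{k,J}$, which is at most $C\Delta$ by (a). For $0\le i\le k$, (A6) shows that the admissible interval starting at $\pi/8+i/(4k)$ contains the angle of an atom $\tau s_i$ with $|p(\tau s_i)|\le Ck^{5/2}$. These points satisfy $|s_i-s_l|\ge|i-l|/(8k)$. Lagrange interpolation gives, for large $k$,
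$$\max_{[0,\tau]}|p|\le Ck^{5/2}\sum_{i=0}^k\frac{(8k)^k}{i!\,(k-i)!}\le Ck^{5/2}(16e)^k\le64^k.$$

(d) *Lower bound.* Consider
$$T(\varphi)=p(\tau\sin^2\varphi)\,G_k(\sin^2\varphi)^3\cos^{14k}\varphi.$$
This is an even, $\pi$-periodic trigonometric polynomial of degree at most $22k$. We have $T(0)=1$, and $|T|<1$ on $[\pi/4,\pi/2]$ by (c). So $|T|$ attains its maximum at some $\varphi_*\in[0,\pi/4)$.

By Bernstein's inequality $\|T'\|_\infty\le22k\|T\|_\infty$, we have $|T|\ge1/2$ within distance $1/(44k)$ of $\varphi_*$. This neighbourhood contains an admissible interval, with left end $\varphi$ say. On it, the bound on $G_k$ yields $p^2\ge c(1+k\varphi)^6$. Together with (A6), this gives $\int p^2d\nu_J\ge c\Delta$. ∎

### Proof of Lemma 4.7

We use a mixture of arcsine laws, as in Beckermann and Kuijlaars (2001), and a passage to entire functions in the manner of Lubinsky (2008).

(a) *Rescaling.* Write $\kappa=\kappa(k)$, $x=\sqrt t$ and $\zeta=2\kappa x$. The atoms $x_j=\sqrt{t_j}$ satisfy
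$$\iota(x_j)=u_j,\qquad\text{where }\ \iota(x)=N\sqrt{1-x^2}/x.$$
Let $\tilde\nu$ be $2\kappa/N$ times the image of $\nu$ in the variable $\zeta$. For fixed $\zeta>0$, the interval $[0,\zeta]$ corresponds to indices $j\ge(1+o(1))2\kappa N/\zeta$. For those up to $D$, $w_j\sim N^2\xi_j^2/j^2$. Hence, by (A1) and (A5),
$$\tilde\nu([0,\zeta])\to\zeta\ \text{ for each }\zeta>0,\qquad \tilde\nu([0,\zeta])\le C(1+\zeta)\ \text{ for all }\zeta\ge0.\tag{A7}$$
We must show that the minimum of $\int f^2d\tilde\nu$, over even real polynomials $f$ of degree at most $2k$ with $f(0)=1$, tends to $\pi/2$.

(b) *A distribution for the zeros.* Put $b(s)=\min(1,k_*/s)$ and $b=b(k)$. Then $\kappa=\int_0^kds/b(s)$ and $k/2\le\kappa b\le k$. Define
$$F(x)=\frac2\pi\int_0^k\arcsin\min\{1,x/b(s)\}\,ds.$$
This function increases strictly on $[0,1]$, with $F(1)=k$ and $F(x)\le\kappa x$. On $[0,3b/4]$,
$$F'(x)\ge2\kappa/\pi,\qquad F'(x)=(2\kappa/\pi)\{1+O(x^2/b^2)\}.$$
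Extending the integral to all $s>0$ gives, for $0<x<1$,
$$F'(x)\le\frac2\pi\Big\{\frac{k_*}{\sqrt{1-x^2}}+\int_{k_*}^{k_*/x}\frac{s\,ds}{\sqrt{k_*^2-x^2s^2}}\Big\}=\frac{N}{x^2\sqrt{1-x^2}}=-\iota'(x),\tag{A8}$$
with equality when $x>b$.

Let $\Phi(y)=F(y/2\kappa)$. Let $\mathfrak g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$. The formula for the potential of the arcsine law gives
$$V(\zeta):=\int\log\Big|1-\frac{\zeta^2}{y^2}\Big|\,d\Phi(y)=2\int_0^k\mathfrak g\Big(\frac{\zeta}{2\kappa b(s)}\Big)ds\ \ge0.$$
Since $\mathfrak g(z)=|\operatorname{Im}z|+O(|z|^3)$ near zero,
$$V(\zeta)\to|\operatorname{Im}\zeta|\quad\text{locally uniformly.}\tag{A9}$$
For $|y|\le1$, one has $\mathfrak g(x+\mathrm iy)\le C|y|$ when $|x|\le1/2$, and $\mathfrak g(x+\mathrm iy)\le C|y|^{1/2}$ when $|x|\le1$. Using these for $\zeta\le\kappa b$ and $\zeta>\kappa b$ respectively, we get
$$V\big(\zeta+\mathrm i/(1+\zeta)\big)\le C\qquad(0\le\zeta\le2\kappa b).\tag{A10}$$

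(c) *Upper bound.* Let $P$ be the even polynomial with $P(0)=1$ whose positive zeros are the points $2\kappa F^{-1}(i)$ for integers $1\le i\le F(b)$, and the points $2\kappa x_j$ with $x_j>b$. By the equality in (A8), their counting function is $\Phi+O(1)$. In particular $\deg P\le2k+C$.

The $i$th positive zero is at least $ci$, and it tends to $\pi i$ for fixed $i$. Thus $P(\zeta)\to\sin\zeta/\zeta$ locally uniformly. The modulus of a polynomial with real zeros increases with $|\operatorname{Im}\zeta|$. So Lemma A.2 and (A10) give $|P(\zeta)|\le C(1+\zeta)^{q-1}$ on $[0,2\kappa b]$, for a fixed integer $q$.

Fix $\eta>0$ and put
$$f(\zeta)=P(\zeta)\,G_{\lceil\eta k\rceil}\big(\zeta^2/(2\kappa b)^2\big)^q.$$
This polynomial vanishes at all atoms beyond $2\kappa b$. On $[0,2\kappa b]$ it satisfies $|f|\le\min\{|P|,C_\eta/(1+\zeta)\}$. By (A7),
$$\limsup\int f^2d\tilde\nu\le\int_0^\infty\frac{\sin^2\zeta}{\zeta^2}\,d\zeta=\frac\pi2.$$
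For large $k$, the degree of $f$ is at most $2(1+2q\eta)k$. We therefore apply the construction with $k'=\lfloor k/(1+2q\eta)\rfloor$ in place of $k$. Since $\kappa(k)/\kappa(k')\le(k/k')^2$, letting $\eta\to0$ proves the upper bound.

(d) *Interpolation nodes.* Now let $f$ be the minimiser, so that $\int f^2d\tilde\nu\le C$. For $1\le i\le k$, put $y_i=F^{-1}(i)$ and $v_i=\iota(y_i)$. By (A8), $v_i-v_{i+1}\ge1$. When $k\le k_*$, one has $v_i=N\cot(\pi i/2k)$. So in all cases
$$v_i-v_{i+1}\ge\max(1,k_*/k)=k_*/(kb).$$
We claim that, for $1\le i<k$,
$$i\le\kappa y_i\le Ci^2,\qquad v_i-v_{i+1}\ge cv_i/i,\qquad1-y_i^2\ge c/i^2.\tag{A11}$$
The first inequality follows from $F(x)\le\kappa x$. For the others there are two cases.

- If $y_i\le b/2$, the estimates on $F'$ give $y_i\le Ci/\kappa$ and $y_{i+1}-y_i\ge c/\kappa$. It remains to note that $v_{i+1}/v_i\le y_i/y_{i+1}$.
- If $y_i>b/2$, then $i\ge F(b/2)\ge k/(2\pi)$. It remains to use $\kappa\le k^2$, $v_i\le2N/b$ and $\sqrt{1-y_i^2}=v_iy_i/N\ge\pi/(4k)$.

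Let $B_i$ be the larger half, rounded up, of the integers in $(v_{i+1},v_i]$. It has at least $cv_i/i$ elements, all in $[v_i/4,v_i]$. For $j\in B_i$ we thus have $t_j\asymp y_i^2$ and $1-t_j\asymp1-y_i^2$. By (A2) and (A11),
$$\sum_{j\in B_i}w_j\ge c\,y_i^2(1-y_i^2)\,v_i\,i^{-5}=cNy_i(1-y_i^2)^{3/2}i^{-5}\ge c(N/\kappa)\,i^{-8}.$$
So there is $j_i\in B_i$ such that $\zeta_i=2\kappa x_{j_i}$ satisfies $|f(\zeta_i)|\le Ci^4$.

By (A8), $F$ is 1-Lipschitz as a function of $u=\iota(x)$. Hence $\Phi(\zeta_i)=i+O(1)$, and the counting function of the $\zeta_i$ is $\Phi+O(1)$. Also $u_{j_i}-u_{j_{i+1}}\ge cu_{j_i}/i$ and $|d\log x/d\log u|=1-x^2$. With (A11), this gives
$$ci\le\zeta_i\le Ci^2,\qquad\zeta_{i+1}-\zeta_i\ge ci^{-2}.\tag{A12}$$

(e) *Growth of the minimiser.* Let $P_0(\zeta)=\prod_{i<k}(1-\zeta^2/\zeta_i^2)$. By (A12), the sum of $(\zeta_i-\zeta')^{-2}$ over the other zeros $\zeta'$ of $P_0$ is at most $Ci^6$. Comparing factors one by one, we obtain
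$$|P_0(\zeta_i+\mathrm i\,i^{-3})|\le Ci^{-3}|P_0'(\zeta_i)|.$$
Lemma A.2 and $V\ge0$ then give $|P_0'(\zeta_i)|\ge ci^{-C_1}$ for a constant $C_1$.

Fix an integer $L\ge2$ with $2L\ge C_1+6$. Fix $L$ disjoint nondegenerate closed intervals in $(0,c')$, where the constant $c'\le1$ is at most $\zeta_1/2$ for all $n$. By (A7), each of them contains a point $z_l$ with $|f(z_l)|\le C$. Put
$$P_1(\zeta)=P_0(\zeta)\prod_{l\le L}(1-\zeta^2/z_l^2).$$
Then $\deg P_1>2k$, $|P_1'(z_l)|\ge c$ and $|P_1'(\zeta_i)|\ge ci^6$. Lagrange's formula, with sums over the zeros of $P_1$, reads
$$f(\zeta)=\sum_{\zeta'}\frac{f(\zeta')}{P_1'(\zeta')}\,\frac{P_1(\zeta)}{\zeta-\zeta'},\qquad\text{with }\ \sum_{\zeta'}\Big|\frac{f(\zeta')}{P_1'(\zeta')}\Big|\le C.$$
Each quotient $P_1(\zeta)/(\zeta-\zeta')$ is a polynomial with real zeros. Hence
$$|f(\zeta)|\le C\,\big|P_1\big(\operatorname{Re}\zeta+\mathrm i\max(1,|\operatorname{Im}\zeta|)\big)\big|.$$

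(f) *Lower bound.* By (e), Lemma A.2 and (A9), the minimisers form a normal family. Each limit $f_\infty$ is even and entire, with $f_\infty(0)=1$ and
$$|f_\infty(\zeta)|\le C(2+|\zeta|)^Ce^{|\operatorname{Im}\zeta|}.$$
Take a limit along a subsequence realising $\liminf\int f^2d\tilde\nu$. By (A7), $\int_0^\infty f_\infty^2$ is at most this lower limit. So $f_\infty$ is square integrable and of exponential type at most one. By the Paley–Wiener theorem, its Fourier transform is supported in $[-1,1]$. The Cauchy–Schwarz inequality then gives
$$1=f_\infty(0)^2\le\frac1\pi\int_{\mathbb R}f_\infty^2=\frac2\pi\int_0^\infty f_\infty^2.\qquad∎$$

### Proof of Theorem 4.3

(i) The first $J=o(N)$ atoms have mass $o(N)$. By (A3) and the substitution $t=(1+v^a)^{-1}$, all moments of $\nu_J/N$ converge to those of
$$a^{-1}t^{-1/a}(1-t)^{1/a}\,dt\quad\text{on }(0,1).$$
The total mass of this measure is $\pi/\{a^2\sin(\pi/a)\}$. After normalisation it is the Jacobi law with exponents $-1/a$ and $1/a$. The standard endpoint values and norms of Jacobi polynomials (Szegő 1975, formulas (4.1.1) and (4.3.3)) show that its orthonormal polynomials satisfy
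$$\pi_j(0)^2=(2j+1)\prod_{i=1}^j\frac{i-1/a}{i+1/a}=\omega_j.$$
The limiting moment matrices are positive definite, so $p_j\to\pi_j/\pi_j(0)$ for fixed $j$. Hence $\|r_j\|^2/E_{0,0}^2\to1/\omega_j$, and (A4) gives the last limit.

(ii) By passing to subsequences, we may suppose that $k$ is constant or tends to infinity. In the first case apply (i), noting that $\omega_j=1$ when $a=2$. In the second case apply Lemma 4.7, with $\Lambda_{0,0}\sim\pi N/4$. ∎

### Proof of Theorem 4.4

Let $\bar\vartheta=\sum_j\alpha_j\vartheta_j$, so that $\bar m_{k,J}=\bar Y-\langle\bar\vartheta,\hat c\rangle$ and $\bar r=\hat\mu-\hat\Sigma\bar\vartheta$.

(a) *We show that $\|\bar\vartheta\|\le n^{o(1)}$.* If $J\geq1$, its component in $V_0$ has norm at most $\|\hat\mu\|/(h^2t_J)\le n^{o(1)}$. The other component has squared norm
$$h^{-2}\int\Big\{\frac{1-p(t)}t\Big\}^2d\nu_J(t),$$
where $p$ attains $\Lambda_{k,J}$. We may suppose $k\ge1$, and we use a classical argument on the first zero (see Hanke 1995).

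By minimality, $p$ is the $k$th orthogonal polynomial of $t\,d\nu_J(t)$, so it has $k$ positive zeros. Let $z$ be the smallest. Orthogonality to $p(t)/(z-t)$ gives
$$\Lambda_{k,J}=\int p(t)^2\frac z{z-t}\,d\nu_J(t)\le\nu([0,z))\le CNz^{1-1/a}+CN^aD^{1-a},$$
where the last step uses (A5). By Lemma 4.6, $\Lambda_{k,J}\ge n^{-o(1)}$, and therefore $z\ge n^{-o(1)}$. Now $|1-p(t)|/t$ is at most $k/z$ on $[0,z]$, and at most $(1+|p(t)|)/z$ beyond $z$. Since $\int p^2d\nu_J\le\int d\nu_J\le CN$, the claim follows.

(b) *The remainder.* Let $\psi(z)=m(\chi+z)-m(\chi)-\langle\nabla m(\chi),z\rangle$. By (H4), $|\psi(z)|\le C\|z\|^2$ and $\|\nabla\psi(z)\|\le C\|z\|$, where constants now depend also on the bounds in (H4). Let $\bar Y'$ and $\hat c'$ be the local moments of the responses $\psi(Z_i)+\varepsilon_i$. By (2) and linearity,
$$\bar m_{k,J}-m(\chi)=\langle\nabla m(\chi),\bar r\rangle+\bar Y'-\langle\bar\vartheta,\hat c'\rangle.$$
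Lemma A.1 and Gaussian integration by parts give
$$\bar Y'=\mathbb E_Q\psi(Z)+O_P(n^{-1/4}),\qquad\hat c'=\Sigma\,\mathbb E_Q\nabla\psi(Z)+O_P(n^{-1/4}).$$
Here $|\mathbb E_Q\psi(Z)|\le CN^{1-a}$ and $\|\mathbb E_Q\nabla\psi(Z)\|\le CN^{(1-a)/2}$. Moreover, by (a) and $\|\bar r\|\le\|\hat\mu\|$,
$$\|\Sigma\bar\vartheta\|\le\|\hat\mu-\bar r\|+\|\Sigma-\hat\Sigma\|\,\|\bar\vartheta\|=O_P(N^{(1-a)/2}).$$
Using (a) once more for the sampling error in $\hat c'$, we obtain $\bar Y'-\langle\bar\vartheta,\hat c'\rangle=O_P(N^{1-a})$. The bound on $\|\bar r\|$ is given by Theorems 4.1 and 4.2. ∎
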